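# The price of not knowing persistence and patience

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent buys signals of a Gaussian AR(1) state at a cost linear in their precision. Davies (2026a) derives his optimal policy, which depends on the state's persistence and on the discount factor $\delta$. I determine how much of this dependence can be removed, assuming that the state's unconditional variance is constant and known, and that information is cheap enough for a myopic agent to buy. If persistence is constant and known, then one policy costs at most $\sqrt{\pi/2}$ times the optimum for every $\delta$. If persistence varies and is revealed as time passes, then one policy costs at most $\sqrt2$ times the optimum. Neither constant can be lowered. If persistence varies and is never revealed, then no constant suffices: the best guarantee that is uniform in the variance has order $\sqrt{\log(1/(1-\delta))}$ as $\delta\to1$.

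*Keywords*: AR(1) process, competitive ratio, information acquisition, patience, persistence

*JEL classification*: C61, D81, D83

## 1 Introduction

A statistical agency that tracks a changing quantity must decide how much data to collect. The right amount depends on how long the data will stay relevant and on how much their users care about the future. The agency may know neither. How much must this ignorance cost?

I study this question in the model of Davies (2026a), who solves the agent's problem when persistence and patience are known. I let persistence vary over time, holding the state's unconditional variance fixed. I assume throughout that a myopic agent with no data would be willing to buy some. I judge a policy by its *ratio*: its expected discounted cost divided by that of an optimizing agent who knows the discount factor $\delta$ and the whole path of persistence.

The best ratio that can be guaranteed depends on what the policy may use:

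1. If persistence is constant and known, but $\delta$ is not, then it is $\sqrt{\pi/2}\approx1.25$ (Proposition 1).
2. If the policy sees current but not future persistence, then it is $\sqrt2\approx1.41$ (Proposition 2).
3. If the policy never sees persistence, then it has order $\sqrt{\log(1/(1-\delta))}$ (Proposition 3).

Each claim combines an explicit policy, which does not use $\delta$, with a matching lower bound. The lower bounds allow randomized and signal-dependent choices. The first is approached as persistence tends to one, and the second as $\delta\to1$. The third needs $\delta$ near one and a large unconditional variance. For any fixed variance I prove a lower bound of order $(\log(1/(1-\delta)))^{1/4}$ (Proposition 4), but no matching upper bound.

Thus the agent loses a bounded factor from not knowing when his information will become obsolete. He loses an unbounded factor from not being told when it has.

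The closest papers are by Davies (2026a,b), who compares myopic and forward-looking agents. Like Weber and Nguyen (2018) and Immorlica et al. (2021), he takes the objective and the state's law of motion as known. When the state never moves, my problem is a continuous version of additive multislope ski rental. For that problem, Lotker et al. (2008) obtain the ratio $e/(e-1)$ against an unknown horizon and compute the best ratio for each finite instance. I borrow their idea of splitting a purchase into layers, but their purchases do not depreciate. Mazzetto and Upfal (2023) and Gafni et al. (2026) study learning under unknown drift or change points when data arrive for free. My agent chooses and pays for his data.

Three other ideas in my proofs have precedents. Proposition 2 uses the "be the leader" inequality of Kalai and Vempala (2005). The lower bound in Proposition 3 adapts the change of measure that Lepski (1991) and Brown and Low (1996) use to limit adaptive estimation. Proposition 4 hides many weak Gaussian perturbations in noise, as in Ingster and Suslina (2003).

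## 2 Model

**Environment.** Dates are $t=1,2,\ldots$. The state starts at $\theta_0\sim\mathcal N(0,v)$ and satisfies
$$\theta_t=\rho_t\theta_{t-1}+\eta_t,$$
where the shocks $\eta_t\sim\mathcal N(0,(1-\rho_t^2)v)$ are independent. The *path* $(\rho_t)$ is any fixed sequence in $[0,1]$. A constant path $\rho\in(0,1)$ gives Davies's (2026a) model with shock variance $\sigma^2=(1-\rho^2)v$ and a stationary prior.

**Information.** At date $t$ the agent picks a precision $x_t\ge0$, sees a signal $s_t\sim\mathcal N(\theta_t,1/x_t)$ with independent noise, and then picks an action $a_t$. He observes neither the states nor his losses.

**Costs.** For $\delta\in[0,1)$, the agent's cost is
$$C\equiv\mathbb E\sum_{t\ge1}\delta^{t-1}\left[(a_t-\theta_t)^2+cx_t\right].$$
I assume $0<c\le v^2$. The strict version of the upper bound is Davies's condition for a myopic agent to buy information.

**Policies.** A policy may use $c$, $v$, past choices and signals, and private randomization. It is

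- *patience-free* if it does not depend on $\delta$;
- *causal* if its date $t$ choices depend on the path only through $\rho_1,\ldots,\rho_t$;
- *blind* if it does not depend on the path.

Let $\Psi$ be the least cost among policies that may use $\delta$ and the whole path. A policy's *ratio* is $C/\Psi$.

## 3 Unknown patience

Suppose the path is a known constant $\rho\in(0,1)$. Davies (2026a) shows that the optimal policy holds the posterior variance $V_t$ at the positive solution $V^*(\delta)$ of
$$\frac1{V^2}-\frac{\delta\rho^2}{(\rho^2V+\sigma^2)^2}=\frac1c.\tag{1}$$
Using a fixed guess $\hat\delta$ in place of $\delta$ gives an unbounded ratio. The guess keeps each date's loss above $\sqrt{c(1-\hat\delta)}$, whereas $(1-\delta)\Psi$ can be arbitrarily small when $\rho$ and $\delta$ are near one.

The remedy is to grow more patient with age. Let $G_t$ have the Gamma distribution with shape $t$ and scale one. The *aging policy* acts on the posterior mean and sets
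$$\frac1{V_t}=\mathbb E\left[\frac1{V^*(\max\{0,1-1/(2G_t)\})}\right].$$
Roughly, an agent of age $t$ behaves as if his horizon were $2t$.

**Proposition 1.** *Let the path be a known constant $\rho\in(0,1)$.*

*(i) The aging policy has ratio at most $\sqrt{\pi/2}$ for every $\delta$.*

*(ii) Fix $c$, $v$, and $\alpha<\sqrt{\pi/2}$. If $\rho$ is close enough to one, then every patience-free policy has ratio above $\alpha$ for some $\delta$.*

Appendix A contains all proofs.

## 4 Unknown persistence

### 4.1 When persistence is revealed

Now let the path be arbitrary. At date $T$, the *hindsight policy* finds the plan that would have minimized undiscounted costs over dates $1,\ldots,T$ had precision cost $c/2$. It buys enough to match that plan's final posterior variance, and acts on the posterior mean. This policy is causal and patience-free.

**Proposition 2.**

*(i) The hindsight policy has ratio at most $\sqrt2$ for every $\delta$ and every path.*

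*(ii) Fix $\alpha<\sqrt2$. If $\delta$ is close enough to one, then every causal policy, even one that uses $\delta$, has ratio above $\alpha$ on some path.*

Halving the price makes up for the future benefits that the hindsight calculation omits. Part (ii) says that knowing $\delta$ would not improve the worst case.

### 4.2 When persistence is hidden

A blind agent must also pay to find out whether the state has moved. Define
$$\Lambda\equiv\log\frac2{1-\delta}.$$

**Proposition 3.** *There are absolute constants $\kappa_1,\kappa_2>0$ and $\delta_0<1$ with the following properties.*

*(i) Some blind, patience-free policy has ratio at most $\kappa_1\sqrt\Lambda$ for every $\delta$ and every path.*

*(ii) If $\delta\ge\delta_0$ and $v\ge\sqrt c/(1-\delta)$, then every blind policy, even one that uses $\delta$, has ratio at least $\kappa_2\sqrt\Lambda$ on some path with $\rho_t<1$ at no more than one date.*

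The policy in part (i) works in stages. In each stage it takes one precise measurement and then monitors the state cheaply. It doubles the planned stage length if it detects no change and halves it otherwise.

Part (ii) uses one large jump, which does its damage before the agent can buy a second signal. This requires $v$ to be large. But bounding $v$ does not restore a constant ratio:

**Proposition 4.** *There are absolute constants $\kappa_3>0$ and $\delta_1<1$ such that, for all $v\ge\sqrt c$ and $\delta\ge\delta_1$, every blind policy has ratio at least $\kappa_3\Lambda^{1/4}$ on some path.*

Here the state makes many small jumps at geometrically shrinking intervals. The losses they cause are linear in their variances, while the evidence they leave is quadratic. So the agent can lose a lot before he notices anything. For fixed $v$, Propositions 3 and 4 place the best ratio between orders $\Lambda^{1/4}$ and $\Lambda^{1/2}$. I do not close this gap.

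## A Proofs

Rescaling the state leaves ratios unchanged, so I take $c=1$ and $v\ge1$. I write $r\equiv1-\delta$ and $R_{tt'}\equiv\rho_{t+1}\cdots\rho_{t'}$. The notation $O(\cdot)$ hides only absolute constants.

Given the path, the posterior precision $q_t=1/V_t$ starts at $q_0=1/v\le1$ and satisfies
$$q_t=g_t(q_{t-1})+x_t,\qquad g_t(q)\equiv\frac q{\rho_t^2+(1-\rho_t^2)vq}.$$
This holds even if $x_t$ depends on past signals. On $[q_0,\infty)$ the function $g_t$ is concave, with $g_t(q_0)=q_0$ and $0\le g_t'\le1$. No action has conditional expected loss below $1/q_t$. So an agent who knows the path loses nothing by following a deterministic plan $(x_t)$.

Let $C_T$ be a policy's expected undiscounted cost through date $T$, and let $\Psi_T$ be its least possible value. If $\tau$ is an independent random date with $\Pr(\tau\ge t)=\delta^{t-1}$, then
$$C=\mathbb E[C_\tau]\quad\text{and}\quad\Psi\ge\mathbb E[\Psi_\tau].\tag{A.1}$$

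### A.1 Proof of Proposition 1

Write $g=g_t$ and $\beta\equiv\sqrt{\pi/2}$. Collecting terms shows that a plan costs at least $\sum_t\delta^{t-1}k(q_t)$, with equality if $(q_t)$ is bounded, where
$$k(q)\equiv\frac1q+q-q_0-\delta(g(q)-q_0).$$
Constant sequences are feasible, so $r\Psi=\min_{q\ge q_0}k(q)$. The function $k$ is convex, $k(1)\ge1$, and
$$k'(u)=g'(u)(r-\phi(u)),\qquad\phi(u)\equiv1-\frac{1-u^{-2}}{g'(u)}.$$
On $[1,\infty)$, $\phi$ falls strictly from one and reaches zero at some $\bar u$. So $k$ is minimized at $\phi^{-1}(r)$, which equals $1/V^*(\delta)$ by (1).

**Part (i).** Let $Q(w)\equiv\phi^{-1}(\min\{1,1/(2w)\})$. The aging policy sets $q_t=\mathbb E[Q(G_t)]$. This sequence is nondecreasing and lies in $[1,\bar u]$, so it is feasible. The mixture $G_\tau$ is exponential with rate $r$, and Jensen's inequality gives $rC\le\mathbb E[k(Q(G_\tau))]$.

For $u\in(1,\bar u)$, put $y(u)\equiv\sqrt{r/\phi(u)}$. Then $\Pr(Q(G_\tau)>u)=e^{-y^2/2}$ and $k'(u)=rg'(u)(1-y^{-2})$. Also, $u$ lies below the minimizer of $k$ exactly when $y<1$. Hence
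$$r(C-\beta\Psi)\le-(\beta-1)k(1)+r\int_1^{\bar u}g'(u)H(y(u))\,du,$$
where
$$H(y)\equiv(1-y^{-2})\left(e^{-y^2/2}-\beta\mathbf 1\{y<1\}\right)\ge0.$$
Now $u^2\phi(u)=1-(u^2-1)(1/g'(u)-1)$ is nonincreasing. So $y(u)/u$ is nondecreasing, and $y'(u)\ge y(u)/u\ge z\equiv\sqrt r$. Using $g'\le1$ and changing variables, the integral term is at most
$$z\int_z^\infty H(y)\,dy=\beta+\beta z^2-2z\int_0^ze^{-y^2/2}\,dy-e^{-z^2/2}.$$
The equality follows by integrating $y^{-2}e^{-y^2/2}$ by parts. Since $z\le1$, Taylor's theorem gives
$$2z\int_0^ze^{-y^2/2}\,dy+e^{-z^2/2}\ge1+\frac32z^2-\frac5{24}z^4-\frac1{48}z^6\ge1+\frac{61}{48}z^2.$$
But $61/48>\beta$. So the integral term is at most $\beta-1$, and $C\le\beta\Psi$.

**Part (ii).** Fix $\epsilon\in(0,1)$. As $\rho\to1$, we have $k(r^{-1/2})/r\to2/\sqrt r-q_0$ uniformly in $r\in[\epsilon,1]$. So for $\rho$ near one, $\Psi\le2/\sqrt r$ on this range.

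Suppose a patience-free policy has ratio at most $\alpha$ for every $\delta$. Let $y_t\equiv q_0+\mathbb E\sum_{j\le t}x_j$. Then $\mathbb E[q_t]\le y_t$, so Jensen's inequality gives
$$\sum_t(1-r)^{t-1}\left(\frac1{y_t}+ry_t\right)\le C+q_0\le\frac{2\alpha}{\sqrt r}+1.$$
Integrate against $r^{-1/2}dr$ over $[\epsilon,1]$ and apply the AM–GM inequality to each term. This yields
$$\sum_t\sqrt{A_t^-A_t^+}\le\alpha\log\frac1\epsilon+1,\qquad A_t^\pm\equiv\int_\epsilon^1(1-r)^{t-1}r^{\pm1/2}\,dr.$$
If $t\to\infty$ and $t\epsilon\to0$, then $t^2A_t^-A_t^+\to\Gamma(1/2)\Gamma(3/2)=\beta^2$. So for $\alpha'\in(\alpha,\beta)$ there is an $M$, independent of $\epsilon$, such that $\sqrt{A_t^-A_t^+}\ge\alpha'/t$ whenever $M\le t\le1/(M\epsilon)$. Summing gives a contradiction when $\epsilon$ is small. ∎

### A.2 Proof of Proposition 2

**Part (i).** For a plan on dates $1,\ldots,T$, let $L\equiv\sum_t1/q_t$ and $X\equiv\sum_tx_t$. Each $q_t$ is concave in $(x_1,\ldots,x_T)$. The harmonic mean is concave and increasing, so $1/L$ is concave too. Two distinct plans have distinct $q_t$ at the first date where they differ, so $2L+X$ is strictly convex. Let its unique minimizer have precisions $(q_t^T)_{t\le T}$ and totals $L_T$ and $X_T$. The hindsight policy holds $q_T^T$ at date $T$.

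I first show that $q_t^T\ge q_t^{T-1}$ for $t<T$. Write
$$X=\sum_{t<T}\left[q_t-g_{t+1}(q_t)\right]+q_T-q_0.\tag{A.2}$$
So the horizon $T-1$ objective $F$ is additively separable in the $q_t$. Feasible sequences are closed under pointwise maxima and minima. After optimizing $x_T$, the horizon $T$ objective equals $F$ plus a nonincreasing function of $q_{T-1}$. Let $q=q^{T-1}$, and let $q'$ be $q^T$ restricted to $t<T$. Then
$$F(q\vee q')=F(q')+F(q)-F(q\wedge q')\le F(q').$$
Thus $q\vee q'$ is also optimal for horizon $T$, and uniqueness gives $q'\ge q$.

It follows that the policy's purchase $\hat x_T=q_T^T-g_T(q_{T-1}^{T-1})$ is nonnegative. Each bracket in (A.2) is nondecreasing in $q_t$, so $\hat x_T\le X_T-X_{T-1}$. Optimality at horizon $T-1$ gives
$$\frac2{q_T^T}\le(2L_T+X_T)-(2L_{T-1}+X_{T-1}).$$
Summing these two bounds over dates yields $C_T\le L_T+\frac32X_T$.

Now take any plan with totals $L'$ and $X'$, and mix it into the minimizer with weight $\lambda$. By concavity of $1/L$, the mixture's objective is at most
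$$\frac2{(1-\lambda)/L_T+\lambda/L'}+(1-\lambda)X_T+\lambda X'.$$
This bound equals the minimum at $\lambda=0$, so its derivative there is nonnegative. That is,
$$X_T\le X'+2L_T-2L_T^2/L'.$$
Taking $X'=0$ shows $X_T\le2L_T$. Writing $\frac32X_T=\sqrt2X_T+(\frac32-\sqrt2)X_T$ and using both bounds gives
$$C_T\le\sqrt2X'+4L_T-2\sqrt2L_T^2/L'\le\sqrt2(X'+L').$$
So $C_T\le\sqrt2\Psi_T$ for every $T$, and (A.1) completes the proof.

**Part (ii).** Draw the path at random. Divide time into spells with iid lengths $D\le M$, where $\Pr(D\ge t)=t^{-1/2}$ for $t\le M$. Set $\rho_t=0$ on each spell's first date and $\rho_t=1$ otherwise.

Fix a causal policy and the history before a spell. Given $D\ge t$, the posterior precision on the spell's $t$th date is independent of $D$. Let $y_t$ be its mean. The spell's expected undiscounted cost is at least
$$\sum_{t\le M}\left[\frac{\Pr(D\ge t)}{y_t}+\Pr(D=t)y_t\right]-1\ge\sum_{t<M}\frac{\sqrt2}{t+1}-1=\sqrt2\log M-O(1).$$
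Here I use AM–GM and $\Pr(D=t)\ge\frac12(t+1)^{-3/2}$.

An agent who knows $D$ can buy $\sqrt D$ at the spell's start. His expected cost per spell is at most $2\mathbb E\sqrt D=\log M+O(1)$.

Discount weights within a spell differ by a factor of at most $\delta^{-M}$. Averaging over paths therefore gives
$$\frac{\mathbb E[C]}{\mathbb E[\Psi]}\ge\delta^M\,\frac{\sqrt2\log M-O(1)}{\log M+O(1)}.$$
This exceeds $\alpha$ if $M$ is large and $\delta$ is then near one. So some path has ratio above $\alpha$. ∎

### A.3 Proof of Proposition 3(i)

**The test statistic.** Partition any run $W$ of $m\ge2$ ordered dates into consecutive cells as follows. Let $j$ be the largest integer with $2(2^j-1)\le m$. The first cells have sizes $1,2,\ldots,2^{j-1}$, together with the remainder $m-2(2^j-1)$ if it is positive, in increasing order. The remaining cells have sizes $2^{j-1},\ldots,2,1$. A run of one date has one cell.

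The end cells are singletons, adjacent sizes differ by a factor of at most four, and there are at most $2\log_2m+1$ cells. Define
$$\|y\|_W^2\equiv\sum_{\text{cells }J}|J|\,\bar y_J^2,$$
where $\bar y_J$ is the average of $y$ on $J$. This seminorm is at most the Euclidean norm.

**The policy.** Each stage has a planned length $n$, which equals one for the first stage. Put $\ell\equiv\log_2(2n)$, $B\equiv\sqrt{n\ell}$, and $K\equiv14000$. On the stage's first date $b$, buy precision $B$ and set $\bar a\equiv s_b$. Define
$$U\equiv v+\bar a^2,\qquad h\equiv\lceil KB/U\rceil,\qquad p\equiv hB/n=h\ell/B.$$
Then $pU\ge K\ell$ and $(h-1)U\le KB$.

The *check dates* are those of $b+h,b+2h,\ldots$ that precede $b+n$. On each, buy precision $p$ and compute $y_t\equiv\sqrt p(s_t-\bar a)$. Buy nothing on other dates. Raise an *alarm* at $t$ if $\|y\|_W>20\sqrt\ell$ for some run $W$ of consecutive check dates ending at $t$.

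Take action $\bar a$ unless there is an alarm. At an alarm, take action $s_t$, end the stage, and halve $n$. If the stage completes $n$ dates with no alarm, then double $n$. A stage with $n=1$ has no check dates, so it always completes.

Write $z_t\equiv\theta_t-\bar a$. Then $y_t=\sqrt p\,z_t+\xi_t$, where the $\xi_t$ are independent standard normals.

**Lemma A.1.** *Given $\theta_b$ and all earlier states and signals, a stage has expected undiscounted cost $O(B)$.*

*Proof.* Purchases total at most $2B$. The expected loss at an alarm is at most $(B/\ell)\,\mathbb E[\max_t\xi_t^2]=O(B)$. It remains to bound the loss from action $\bar a$.

I split the stage into phases, the first starting at $b$. Given a phase's starting date $u$, condition on all states and signals through $u$. For $t\ge u$, the error $z_t$ is normal with mean $\mu_t=R_{ut}\theta_u-\bar a$ and variance $w_t=(1-R_{ut}^2)v$. Let $e_t\equiv\mu_t^2+w_t$. The mean moves monotonically toward $-\bar a$ and the variance is nondecreasing. So
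$$e_t\le e_{t'}+e_{t''}\quad\text{and}\quad e_t\le e_{t'}+U\qquad\text{for }u\le t'\le t\le t''.\tag{A.3}$$
Let $u'$ be the first check date with $p\sum_{t\in W}e_t\ge K\ell$, where $W$ is the run of check dates in $(u,u']$. If no alarm occurs by $u'$, then the next phase starts there. If no such date exists, then set $u'=b+n$ and make this phase the last.

*Loss in a phase.* The check dates strictly between $u$ and $u'$ satisfy $h\sum e_t<KB$. Apply the second inequality in (A.3) to the last gap between check dates, and the first inequality to the other gaps. This gives
$$\sum_{u\le t<u'}e_t\le hz_u^2+3KB.$$
For $u=b$, we have $\mathbb E[hz_b^2]\le(KB+1)/B$. If a later phase starts at $u$, then $|y_u|\le20\sqrt\ell$, so $hz_u^2\le(B/\ell)(800\ell+2\xi_u^2)$. The date $u$ was fixed at the start of the previous phase, so this bound has conditional mean $O(B)$. It therefore suffices to show that the expected number of phases is $O(1)$.

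*Detection.* Suppose $u'$ is a check date, and let $f$ be the first date in $W$. I claim that
$$p\,\mathbb E\|z\|_W^2\ge K\ell/17.\tag{A.4}$$
There are two cases.

First suppose $R_{fu'}\ge1/2$. Let $t$ lie in an interior cell with neighbors $J^-$ and $J^+$. Monotonicity gives $\mu_t^2\le\bar\mu_{J^-}^2+\bar\mu_{J^+}^2$. For $t'\le t''$ in $J^+$, we have $\operatorname{Cov}(z_{t'},z_{t''})=R_{t't''}w_{t'}\ge w_t/2$. Hence $e_t\le2\,\mathbb E[\bar z_{J^-}^2+\bar z_{J^+}^2]$. Summing and adding the two end cells gives $\sum_{t\in W}e_t\le17\,\mathbb E\|z\|_W^2$, which implies (A.4).

Now suppose $R\equiv R_{fu'}<1/2$. Then $w_{u'}\ge3v/4$. Also $\mu_{u'}=R\mu_f-(1-R)\bar a$, so $|\bar a|\le2|\mu_{u'}|+|\mu_f|$. Thus $U\le5(e_f+e_{u'})\le5\,\mathbb E\|z\|_W^2$, and (A.4) follows from $pU\ge K\ell$.

A sum $Y$ of squares of normal variables satisfies $\mathbb E[Y^2]\le3(\mathbb EY)^2$, by Minkowski's inequality. So the Paley–Zygmund inequality and (A.4) give $p\|z\|_W^2\ge K\ell/34>400\ell$ with probability at least $1/12$. The noise is symmetric, so given $z$ we have $\|y\|_W\ge\sqrt p\,\|z\|_W$ with probability at least $1/2$. An alarm therefore occurs by $u'$ with probability at least $1/24$. So the expected number of phases is at most $24$. ∎

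Call an interval $I$ of dates a *block* if
$$v\sum_{t\in I,\ t>\min I}(1-\rho_t^2)\le|I|^{-1/2}.$$
Fix $T$, and partition $\{1,\ldots,T\}$ from left to right into blocks, each as long as possible.

**Lemma A.2.** *These blocks satisfy $\sum_I\sqrt{|I|}\le4\Psi_T$.*

*Proof.* Take a plan with total loss $L$ and total purchases $X$. The sequence $q_0,q_1,g_2(q_1),q_2,\ldots,q_T$ starts at its minimum and rises only through purchases. So its total variation is at most $2X$.

Consider a block $I$ of length $m$. If $q_t\le4\sqrt m$ throughout $I$, then the loss in $I$ is at least $\sqrt m/4$. Suppose instead that some $q_t$ exceeds $4\sqrt m$. If $I$ is the last block, then $X\ge\sqrt m$.

If $I$ is not the last block, consider the segment formed by $q_t$ and $g_{t+1}(q_t)$ for $t\in I$. I claim that its variation is at least $\sqrt m$. This is immediate if some entry is below $2\sqrt m$. If none is, then
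$$q_t-g_{t+1}(q_t)=q_t\,g_{t+1}(q_t)(1-\rho_{t+1}^2)\left(v-\frac1{q_t}\right)\ge2mv(1-\rho_{t+1}^2).$$
Since $I$ cannot be extended, these falls sum to at least $2m/\sqrt{m+1}\ge\sqrt m$.

Adding over blocks gives $\sum_I\sqrt{|I|}\le4L+3X$. ∎

**Lemma A.3.** *Suppose a stage starts at a date $b$ in block $I$, with $\theta_b^2\le v\sqrt{|I|}$. Given $\theta_b$ and all earlier states and signals, it raises an alarm inside $I$ with probability at most $1/10$.*

*Proof.* For $t\ge b$ in $I$, we have $1-R_{bt}\le1-R_{bt}^2\le1/(v\sqrt{|I|})$. So
$$\mathbb E(\theta_t-\theta_b)^2=(1-R_{bt})^2\theta_b^2+(1-R_{bt}^2)v\le2|I|^{-1/2}.$$
The check dates in $I$ have total precision at most $B\min\{1,|I|/n\}\le\min\{B,\sqrt{\ell|I|}\}$. Also $\mathbb E[z_b^2]=1/B$. So the sum of $pz_t^2$ over these dates has mean at most $2+4\sqrt\ell\le6\ell$. It exceeds $100\ell$ with probability at most $0.06$.

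There are at most $4^\ell$ runs $W$, and each $\|\xi\|_W^2$ is chi-squared with at most $2\ell$ degrees of freedom. By a Chernoff bound, the probability that one of them exceeds $100\ell$ is at most $4^\ell2^\ell e^{-25\ell}<0.01$.

Outside these two events, the triangle inequality rules out an alarm in $I$. ∎

**Counting stages.** Let $S$ be the sum of $\sqrt n$ over stages that start by date $T$. Omitting the last such stage, let $S^+$ and $S^-$ be the sums over completed and alarmed stages. The square root of the last stage's planned length equals
$$1+(\sqrt2-1)S^+-(1-1/\sqrt2)S^-$$
and is at least one. So $S=O(1+S^+)$.

A completed stage that meets several blocks has $\sqrt n$ at most the sum of their $\sqrt{|I|}$. Each block meets at most two such stages. So these stages contribute at most $2\sum_I\sqrt{|I|}$ to $S^+$.

Now fix a block $I$ of length $m$. List the stages that start in $I$, beginning with the first that has $n\le m$ and stopping just before any that has $\theta_b^2>v\sqrt m$. Give a listed stage the score $-(1-1/\sqrt2)\sqrt n$ if it raises an alarm inside $I$, and $(\sqrt2-1)\sqrt n$ otherwise.

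By Lemma A.3, each score has conditional mean at least $\sqrt n/3$. Listed stages have $n\le2m$, and their scores telescope to at most $2\sqrt m$. So the expected sum of $\sqrt n$ over the list is at most $6\sqrt m$.

The list includes every completed stage contained in $I$ unless $\theta_t^2>v\sqrt m$ for some $t\in I$. That event has probability at most $2me^{-\sqrt m/2}$. On it, the completed stages in $I$ contribute at most $m$, which adds $O(1)$ in expectation.

Thus $\mathbb E[S]=O(\sum_I\sqrt{|I|})$, which is $O(\Psi_T)$ by Lemma A.2. A stage with planned length $n$ follows completed stages of lengths $1,2,\ldots,n/2$, so it starts no earlier than date $n$. Lemma A.1 now gives
$$C_T=O\left(\sqrt{\log_2(2T)}\,\Psi_T\right).$$

**Discounting.** Apply (A.1). Values $\tau\le r^{-2}$ contribute $O(\sqrt\Lambda\,\Psi)$. Buying one unit of precision per date shows $\Psi_T\le2T$. So for $\tau>r^{-2}$ we have $C_\tau=O(\tau^{3/2})=O(r^3\tau^3)$. These values contribute $O(1)$, because $\mathbb E[\tau^3]\le6/r^3$. Finally, the first date alone costs at least $2-q_0\ge1$, so $\Psi\ge1$. Hence $C=O(\sqrt\Lambda\,\Psi)$. ∎

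### A.4 Proof of Proposition 3(ii)

Let $n\equiv\lfloor1/r\rfloor$, so that $\delta^{t-1}\ge1/e$ for $t\le n$. Let $\alpha$ be the supremum of a blind policy's ratio over the paths in the statement. We may assume $\alpha\le\sqrt\Lambda$.

Write $\Pr_0$ and $\mathbb E_0$ for the law on the path $\rho_t\equiv1$. On that path, buying $r^{-1/2}$ at date one shows $\Psi\le2/\sqrt r\le3\sqrt n$. Hence
$$\mathbb E_0\sum_{t\le n}\left[(a_t-\theta_0)^2+x_t\right]\le9\alpha\sqrt n.\tag{A.5}$$
So some date $d\le n$ has $\mathbb E_0[(a_d-\theta_0)^2+x_d]\le\epsilon\equiv9\alpha/\sqrt n$. Put $\Delta\equiv\log(1/\epsilon)/(40\epsilon)$. For $\delta$ near one, $\Delta$ is large and $\Delta\le n\le v$.

Let $\Pr_1$ be the law on the path with $\rho_d=1-\Delta/(2v)$ and all other $\rho_t=1$. The jump $Z\equiv\theta_d-\theta_0$ is $\mathcal N(0,\Delta)$. Extend $\Pr_0$ by drawing $Z$ from the same conditional law given $\theta_0$, with no effect on the signals. Through date $d$, the log-likelihood ratio of $\Pr_1$ to $\Pr_0$ is
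$$x_dZ^2/2+\sqrt{x_d}\,Z\xi\le x_dZ^2+\xi^2/2,$$
where $\xi$ is the standardized noise in $s_d$ under $\Pr_1$.

Consider the event
$$E\equiv\{x_d\le10\epsilon,\ \ \Delta/4\le Z^2\le4\Delta,\ \ |\xi|\le2\}.$$
Since $x_d$ has the same distribution under both laws, $\Pr_1(E)\ge0.57-0.1-0.05>0.4$. On $E$ the likelihood ratio is at most $e^2/\epsilon$. So Markov's inequality under $\Pr_0$ gives
$$\Pr\nolimits_1\left(E\text{ and }(a_d-\theta_0)^2\ge\Delta/16\right)\le16e^2/\Delta\le0.1.$$
Thus $(a_d-\theta_d)^2\ge\Delta/16$ with probability at least $0.3$ under $\Pr_1$, and so $\Delta=O(C)$.

An agent who knows this path can buy $r^{-1/2}$ at dates $1$ and $d$, so $\Psi=O(\sqrt n)$. Therefore $\Delta=O(\alpha\sqrt n)$, which says $\log(1/\epsilon)=O(\alpha^2)$. Since $\log(1/\epsilon)$ has order $\Lambda$, the result follows. ∎

### A.5 Proof of Proposition 4

Let $\alpha\ge1$ be the supremum of a blind policy's ratio over all paths. Define $n$ and $\Pr_0$ as in Section A.4, so that (A.5) holds. Take $n$ large and set
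$$N\equiv\left\lfloor\tfrac14\log_2n\right\rfloor,\qquad m_i\equiv2^{N-i}\left\lfloor n/2^{N+1}\right\rfloor,\qquad\lambda\equiv200\alpha/\sqrt n.$$

**Finding thinly monitored dates.** Call $d\le n$ *busy* if the average of $x_t$ exceeds $\lambda$ on some interval of dates ending at $d$. Selecting such intervals from right to left gives disjoint intervals that cover all busy dates. So there are at most $\sum_{t\le n}x_t/\lambda$ busy dates. By (A.5), some fixed $d\in(n/2,n]$ is busy with probability at most $0.09$ under $\Pr_0$.

For $i=1,\ldots,N$, define the consecutive windows $I_i\equiv(d-2m_i,d-m_i]$ and the caps $p_i\equiv2\lambda m_i$. Let $E$ be the event that the precision bought in each $I_i$ is at most $p_i$, and that
$$\sum_i\sum_{t\in I_i}(a_t-\theta_0)^2\le90\alpha\sqrt n.$$
Then $\Pr_0(E)\ge0.8$.

**The path.** Put $\gamma\equiv1/(10\sqrt N)$. Let $\rho_t=1$ except on the windows' first dates. Choose the values there so that the state $\theta^{(i)}$ in $I_i$ has variance $v_i\equiv\gamma/p_i$ given $\theta_0$. This is possible because $v_i$ is increasing and $v_N=O(n^{-1/4})$. Write $\Pr_1$ for the resulting law.

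Let $\zeta_i\equiv\sqrt{p_i}(\theta^{(i)}-\theta_0)$. Given $\theta_0$, the vector $\zeta$ is normal, with mean $\mu$ and covariance $\Sigma$ satisfying
$$\mathbb E[\mu_i^2]\le\gamma v_i,\qquad\Sigma_{ii}=\gamma,\qquad0\le\Sigma_{ij}\le\gamma2^{-|i-j|/2}.$$
So $\mathbb E\|\mu\|^2=O(n^{-1/4})$, and the Frobenius norm satisfies $\|\Sigma\|_F^2\le3N\gamma^2=0.03$.

**The agent does not notice.** Adaptively chosen signals of a constant state, with total precision at most $p_i$, can be simulated from one signal with precision $p_i$. To do so, use that signal as the time $p_i$ value of a Brownian motion whose drift is the state, fill in an independent Brownian bridge, and read off successive increments.

Now stop the policy if it tries to exceed a cap. Then $E$ is determined, in the same way under both laws, by $\theta_0$, independent randomness, and $N$ such signals. After centering at $\theta_0$ and scaling, these signals are $\mathcal N(0,\mathrm{Id})$ under $\Pr_0$ and $\mathcal N(\mu,\mathrm{Id}+\Sigma)$ under $\Pr_1$. The expected Kullback–Leibler divergence of the second law from the first is
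$$\tfrac12\left(\mathbb E\|\mu\|^2+\operatorname{tr}\Sigma-\log\det(\mathrm{Id}+\Sigma)\right)\le\tfrac12\mathbb E\|\mu\|^2+\tfrac14\|\Sigma\|_F^2<0.01.$$
Pinsker's inequality gives $\Pr_1(E)\ge0.7$.

**The loss.** Unconditionally, $\zeta$ is a centered normal vector whose covariance has trace at least $\sqrt N/10$ and Frobenius norm $O(1)$. By Chebyshev's inequality, $\|\zeta\|^2\ge\sqrt N/20$ with probability at least $0.9$. So with probability at least $0.6$, the loss in the windows is at least
$$\frac12\cdot\frac{\|\zeta\|^2}{2\lambda}-90\alpha\sqrt n\ge\left(\frac{\sqrt N}{16000\alpha}-90\alpha\right)\sqrt n.$$
An agent who knows the path can buy $\sqrt n$ at date one and at the start of $I_N$, and $\sqrt{m_i}$ at the start of every other $I_i$. So $\Psi=O(\sqrt n)$ and hence $C=O(\alpha\sqrt n)$. It follows that $\sqrt N=O(\alpha^2)$. Since $N$ has order $\Lambda$, the result follows. ∎
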